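\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\ga}{\alpha}
\newcommand{\gb}{\beta}
\newcommand{\F}{\mathbb{F}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}

\title{Closure up to the Exterior: A Stability Classification of Horn, Krom, Affine and Related Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horn, Krom and affine theories are characterized by the closure of their models under intersection, majority and ternary sum. We study theories on $n$ atoms that are closed only up to Hamming distance $\ga$, and ask how far they can be, in Hausdorff distance, from every exactly closed theory. We classify the growth in $n$, for constant $\ga$, for all classes defined by idempotent Boolean operations. There are four cases. The worst distance is bounded, or it is $\Theta(\log n)$ or $\Theta(\sqrt n)$ for all sufficiently large fixed $\ga$, or it reaches $n^{1-\varepsilon}$ for every $\varepsilon>0$ with a suitable fixed $\ga$. Affine theories form the logarithmic case. Horn and Krom theories fall in the last one, and for Horn theories the distance is $\Omega(n)$ already for $\ga=1$. Weaker approximations do exist for these two classes, with $\rho=O(\ga\log^2 n)$. For intersection, a Horn theory lies between the $\rho$-interior and the $\rho$-exterior. For majority, a CNF with clauses of length $O(\rho)$ lies between the theory and its $\rho$-exterior.
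\end{abstract}

\section{Introduction}
A propositional knowledge base supports fast deduction when it is written in one of Schaefer's tractable classes \cite{Sch}. Whether it can be so written depends only on its models. A theory is Horn if the intersection of any two models is a model, Krom (2-CNF) if the majority of any three models is a model, and affine if the sum of any three models is a model. These closure properties underlie structure identification \cite{DP}, reasoning with characteristic models \cite{KKS} and Horn approximation \cite{SK}.

Exact closure does not survive errors in the knowledge base. To study such errors, Makino and Ibaraki \cite{MI} introduced the {\em $\ga$-exterior} of a theory, which consists of the assignments within Hamming distance $\ga$ of a model, and the dual notion of the {\em $\ga$-interior}. Makino and Ono \cite{MO} used them for safe deduction from an imperfect Horn theory and determined the complexity of the resulting queries. Since an exterior of a Horn theory need not be Horn, they also considered its Horn approximation.

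The $\ga$-exterior of a Horn theory keeps a trace of its origin: the intersection of any two of its models is within distance $\ga$ of one of its models. We call such a theory {\em $\ga$-closed} under intersection, and use the same term for other operations. Every small perturbation of a closed theory is $\ga$-closed for a small $\ga$. This paper is about the converse.

\medskip
\noindent{\bf Main problems considered}.
\begin{itemize}
\item Is every $\ga$-closed theory near an exactly closed one? Two theories are within distance $\gb$ if each implies the $\gb$-exterior of the other. This is exactly the condition under which they answer all the exterior queries of \cite{MO} alike, up to an error $\gb$ in the radius. We ask the question for every class defined by idempotent operations. These are the classes that contain the unit clauses and equalities and are closed under conjunction, substitution of atoms and existential quantification.
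\item When the answer is negative, is some weaker approximation possible? We consider disjunctions of Horn theories \cite{Bou}, Horn theories between the interior and the exterior, and CNFs with short clauses.
\end{itemize}

\noindent{\bf Main results}.
Theorem~\ref{th-main} classifies the answers to the first question for constant $\ga$ (see Figure~\ref{fig-0}). For Schaefer's classes on $n$ atoms we obtain the following.
\begin{itemize}
\item Horn theories are as unstable as possible. Some theory is $1$-closed under intersection and at distance $\Omega(n)$ from every Horn theory (Theorem~\ref{th-horn}). For a constant $\kappa>0$, reaching distance $\kappa n^{1/4}$ can require a disjunction of $2^{\kappa\sqrt n}$ Horn theories (Theorem~\ref{th-cover}). On the other hand, a theory that is $\ga$-closed under intersection always has a Horn theory between its interior and exterior of radius $O(\ga\log^2n)$ (Theorem~\ref{th-sand}).
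\item For every $\varepsilon>0$, there are a constant $\ga$ and theories, $\ga$-closed under majority, at distance $n^{1-\varepsilon}$ from every Krom theory (Theorem~\ref{th-krom}). However, if a theory is $\ga$-closed under majority, then its implied clauses of length $O(\ga\log^2 n)$ define it up to distance $O(\ga\log^2 n)$ (Theorem~\ref{th-short}).
\item A theory that is $\ga$-closed under ternary sum is within $O(\ga^2\log n)$ of an affine theory, and the logarithm is needed even for $\ga=1$ (Theorems~\ref{th-aff} and~\ref{th-afflow}).
\end{itemize}
These results concern the existence of approximations. We do not claim efficient algorithms for finding them, or that the dependence on $\ga$ is optimal.

\begin{figure}[t]
\begin{center}\small
\begin{tabular}{l|cc}\hline
Class & Lower bound & Upper bound\\ \hline
Equality, 2-affine & -- & $O(\ga\log(\ga+1))$\\
Affine & $\Omega(\log n)^\star$ & $O(\ga^2\log n)$\\
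Essentially negative or positive & $\Omega(\sqrt n)^\star$ & $O(\sqrt{n\ga\log(\ga+1)})$\\
Horn, dual Horn & $\Omega(n)^\star$ & $n$\\
Krom and every other proper class & $(n^{1-\varepsilon})^\dag$ & $n$\\ \hline
\end{tabular}
\end{center}
{\small $^\star$: for $\ga=1$, with the operations listed in Section~\ref{sec-pre}.\\
$^\dag$: for large $n$ and a constant $\ga$ that depends on $\varepsilon$ and the operations.}
\caption{Largest distance from an $\ga$-closed theory to the class}
\label{fig-0}
\end{figure}

The closest earlier work that we know concerns maps rather than sets. Farah \cite{Far1,Far2} and Draisma et al.\ \cite{Dra} showed that approximate homomorphisms of Boolean algebras and of certain groups into Hamming-type metrics are near exact ones. Alekseev and Filmus \cite{AF} fix the relation and study operations that preserve it on most inputs. For sets, approximate median subalgebras are near exact ones when the rank of the ambient space is bounded \cite{Fio}, whereas our cube has rank $n$. Our affine upper bound is derived from the polynomial Freiman--Ruzsa theorem \cite{GGMT}, and the matching example adapts those of \cite{Far2,Aar}. Other borrowed ideas are credited where they are used.

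Section~\ref{sec-pre} gives the definitions. Sections~\ref{sec-horn}, \ref{sec-krom} and~\ref{sec-aff} treat Horn, Krom and affine theories, and Section~\ref{sec-class} completes the classification.

\section{Preliminaries}\label{sec-pre}
\subsection*{Interiors, Exteriors and Approximate Closure}
We identify a vector in $\{0,1\}^n$ with a subset of $[n]=\{1,\dots,n\}$, and a theory with its set of models. Theories are nonempty unless stated otherwise. We write $u+v$ for the sum modulo $2$ (symmetric difference), $d(u,v)=|u+v|$, and $d(u,M)=\min_{v\in M}d(u,v)$. Throughout, $\ga\ge1$ and $n\ge2$ are integers and logarithms are binary. At most $(n+1)^\ga$ subsets of $[n]$ have size at most $\ga$.

The exterior and the (possibly empty) interior of $M$ are
\[
\sigma_\gb(M)=\{u\mid d(u,M)\le\gb\},\qquad
\sigma_{-\gb}(M)=\{u\mid \sigma_\gb(\{u\})\subseteq M\}.
\]
The {\em distance} $d_H(M,G)$ is the least $\gb$ with $M\subseteq\sigma_\gb(G)$ and $G\subseteq\sigma_\gb(M)$. Note that $G\subseteq\sigma_\gb(M)$ if and only if $\sigma_{\gamma+\gb}(M)\models c$ implies $\sigma_\gamma(G)\models c$ for all clauses $c$ and all $\gamma\ge0$. For the if part, take $\gamma=0$ and the clauses with a single falsifying assignment.

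Boolean operations act on vectors coordinatewise. An operation $f$ is {\em idempotent} if $f(x,\dots,x)=x$. Let $\Phi$ be a finite set of idempotent operations. A theory $M$ is {\em $\ga$-closed} under $\Phi$ if
\[
f(v_1,\dots,v_k)\in\sigma_\ga(M)\quad\mbox{for all $f\in\Phi$ and $v_1,\dots,v_k\in M$},
\]
and {\em closed} if all these vectors belong to $M$. Our subject is
\[
D_\Phi(\ga,n)=\max_{M\ \ga\text{-closed}}\ \ \min_{G\text{ closed}}\ d_H(M,G),
\]
where $M,G\subseteq\{0,1\}^n$. It is nondecreasing in $\ga$. It is also nondecreasing in $n$, since we can pad $M$ with zero coordinates and project $G$ back. We use the next lemma repeatedly without mention.

\begin{lem}\label{lem-term}
Let $M$ be $\ga$-closed under $\Phi$, and let $f$ be given by a formula with $t$ occurrences of operations from $\Phi$. Then
$d(f(v_1,\dots,v_k),M)\le t\ga+\sum_j d(v_j,M)$ for all vectors $v_1,\dots,v_k$.
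\end{lem}
\begin{proof}
Replace each $v_j$ by a nearest model. Then evaluate the formula, replacing each intermediate value by a nearest model. Each replacement affects the output only in the coordinates that it changes.
\end{proof}

In particular, passing to another set of generators for the same operations changes $\ga$ by a constant factor.

\subsection*{Classes of Theories}
Let $\tau(x,y,z)=x\wedge(y\vee\overline z)$. By Post's classification \cite{Post} (see \cite{BRSV,CKZ} for the generators and the clausal forms), the theories closed under $\Phi$ form one of the classes below, or its dual obtained by exchanging $0$ and $1$. Unit clauses are allowed in every class.
\begin{center}\small
\begin{tabular}{l|l|l}\hline
Class & Constraints & $\Phi$ is equivalent to\\ \hline
All theories & arbitrary & $\emptyset$\\
Horn & Horn clauses & $\wedge$\\
Krom & clauses of length $2$ & $\maj$\\
Affine & equations over $\F_2$ & $x+y+z$\\
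2-affine & $x=y$, $x\ne y$ & $x+y+z,\ \maj$\\
Equality & $x=y$ & $x+y+z,\ \maj,\ \wedge$\\
$\mathrm{IMP}_k$ $(1\le k\le\infty)$ & $x\to y$, negative clauses of length $\le k$ & formulas in $\wedge,\vee$\\
$\mathrm{NEG}_k$ $(2\le k<\infty)$ & $x=y$, negative clauses of length $\le k$ & formulas in $\tau,\maj$\\
Essentially negative & $x=y$, negative clauses & $\tau$\\ \hline
\end{tabular}
\end{center}
Here two sets of operations are equivalent if each can be expressed by formulas in the other. The dual of the last class is called {\em essentially positive}.

A {\em prime implicate} of $G$ is a minimal clause implied by $G$. A partial assignment extends to a model of $G$ if and only if it falsifies no prime implicate.

\section{Approximation by Horn Theories}\label{sec-horn}
\subsection{Lower Bounds}
We build a theory in which certain groups of models lose one coordinate each when intersected, while the theory tolerates only one such loss per group. A nearby Horn theory must then repair most of these coordinates, and a model that belongs to many groups cannot afford all the repairs. The counting idea comes from the use of induced matchings in monotonicity testing \cite{Fis}.

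Let $(X,E)$ be a $q$-uniform hypergraph that is {\em linear}, i.e., any two vertices lie in at most one edge. Let $C$ and $Z$ be disjoint sets of coordinates. Suppose that every $x\in X$ has sets $C(x)\subseteq C$ and $Z(x)\subseteq Z$, and that every $e\in E$ has a set $T_e=\{z(x,e)\mid x\in e\}$ of $q$ distinct elements of $Z$. Put $C(S)=\bigcap_{x\in S}C(x)$ and $v(x)=C(x)\cup Z(x)$. We assume that
\begin{description}
\item[{\rm(a)}] $|C(e)\setminus C(x)|\ge\gamma$ whenever $x\notin e$, and
\item[{\rm(b)}] $T_e\setminus Z(x)=\{z(x,e)\}$ whenever $x\in e$.
\end{description}
Let $M$ consist of the vectors $v(x)$ and of all vectors $C(S)\cup B$, where $S\subseteq X$, $|S|\ge2$, $B\subseteq Z$, and
\begin{equation}\label{eq-B}
|T_e\setminus B|\le1\quad\mbox{for every edge } e\supseteq S.
\end{equation}
By (b), $v(x)$ also satisfies (\ref{eq-B}), with $S=\{x\}$ and $B=Z(x)$.

\begin{lem}\label{lem-horn}
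The theory $M$ is $1$-closed under $\wedge$. Let $3\gb<\gamma$, let $G\subseteq\sigma_\gb(M)$ be Horn, and let $e\in E$. If $u(x)\in G$ and $d(u(x),v(x))\le\gb$ for all $x\in e$, then $z(x,e)\in u(x)\setminus v(x)$ for at least $q-\gb-1$ vertices $x\in e$.
\end{lem}
\begin{proof}
The intersection of two distinct models has the form $C(S\cup S')\cup(B\cap B')$ with $|S\cup S'|\ge2$. At most one edge $e$ contains $S\cup S'$, and for this edge $|T_e\setminus(B\cap B')|\le2$. Adding at most one element therefore gives a model.

Every $w\in G$ is within $\gb$ of a model $C(S)\cup B$. If $S\subseteq e$, then
\begin{equation}\label{eq-gap}
|C(e)\setminus w|\le\gb\quad\mbox{and}\quad|T_e\setminus w|\le\gb+1.
\end{equation}
Otherwise $|C(e)\setminus w|\ge\gamma-\gb>2\gb$ by (a). Hence every $w\in G$ with $|C(e)\setminus w|\le2\gb$ satisfies (\ref{eq-gap}). It follows that the models of $G$ satisfying (\ref{eq-gap}) include each $u(x)$, $x\in e$, and are closed under $\wedge$. Thus $\bigwedge_{x\in e}u(x)$ contains at least $q-\gb-1$ of the elements $z(x,e)$. Finally, $z(x,e)\notin v(x)$ by (b).
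\end{proof}

\begin{thm}\label{th-horn}
$D_{\{\wedge\}}(1,n)\ge n/244-1$ for all $n$.
\end{thm}
\begin{proof}
Let $m=2k+1\ge3$, let $Z=[m]$, and let $X$ be the family of $k$-subsets of $Z$. Each $(k+1)$-subset $T$ gives an edge $e=\{T\setminus\{i\}\mid i\in T\}$. This hypergraph is linear, and $|E|=|X|$. Condition (b) holds with $Z(x)=x$, $T_e=T$ and $z(T\setminus\{i\},e)=i$.

Choose independent uniformly random maps $h_1,\dots,h_{20m}:Z\to\{0,1\}$, and put $h_j(x)=\sum_{i\in x}h_j(i)\bmod3$. Let
\[
C=[20m]\times\mathbb Z_3,\qquad C(x)=\{(j,r)\mid r\ne h_j(x)\}.
\]
On the vertices of $e$, the map $h_j$ takes only the values $h_j(T_e)$ and $h_j(T_e)-1$. So every $j$ with $h_j(x)=h_j(T_e)+1$ contributes an element to $C(e)\setminus C(x)$. If $x\notin e$, there are $i\in x\setminus T_e$ and $i'\in T_e\setminus x$, and $h_j(i)-h_j(i')$ takes each residue with probability at least $1/4$. Thus each $j$ contributes with probability at least $1/4$. By Hoeffding's inequality, fewer than $m$ contribute with probability at most $\exp(-1.6m)<4^{-m}$. Hence some choice satisfies (a) with $\gamma=m$.

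Let $G$ be Horn, let $\gb=d_H(M,G)$, and suppose that $\gb<k/2$. Then $3\gb<m$. Choose $u(x)\in G$ within $\gb$ of each $v(x)$. Different edges through $x$ have different elements $z(x,e)$, so Lemma~\ref{lem-horn} gives
\[
\gb|X|\ \ge\ \sum_{x\in X}|u(x)\setminus v(x)|\ \ge\ (k-\gb)|E|,
\]
a contradiction. Hence $\gb\ge(m-1)/4$ on $61m$ atoms. For general $n>244$, take the largest odd $m$ with $61m\le n$. For smaller $n$ there is nothing to prove.
\end{proof}

The $\ga$-exterior of a Horn theory is a disjunction of at most $(n+1)^\ga$ Horn theories, each obtained by forgetting at most $\ga$ atoms. One might hope that every $\ga$-closed theory is near such a short disjunction. This also fails.

\begin{thm}\label{th-cover}
There is a constant $\kappa>0$ such that, for all large $n$, some $M\subseteq\{0,1\}^n$ is $1$-closed under $\wedge$ and has the following property. If $G_1,\dots,G_t$ are Horn and $d_H(M,G_1\cup\dots\cup G_t)\le\kappa n^{1/4}$, then $t\ge2^{\kappa\sqrt n}$.
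\end{thm}
\begin{proof}
Erd\H{o}s and Lov\'asz \cite{EL} proved that, for $q,\chi\ge2$, there is a linear $q$-uniform hypergraph on $\chi^{O(q)}$ vertices in which every vertex coloring with $\chi$ colors has a monochromatic edge. Take $\chi=2^{q^2}$ and $q=\lfloor\delta n^{1/4}\rfloor$ for a small constant $\delta>0$. There are at most $|X|^3=2^{O(q^3)}$ pairs $(x,e)$.

Split $[n]$ into nearly equal parts $C$ and $Z$. Let the sets $C(x)$ and $Z(x)$ omit each element independently with probability $1/q$. If $x\notin e$, an element of $C$ lies in $C(e)\setminus C(x)$ with probability at least $1/(4q)$. If $x\in e$, an element of $Z$ is omitted by $x$ and by no other vertex of $e$ with probability at least $1/(4q)$. In either case, there are fewer than $q$ such elements with probability $2^{-\Omega(n/q)}$, by Chernoff's bound. For small $\delta$, a union bound gives (a) with $\gamma=q$, and (b).

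Suppose that $\gb=d_H(M,\bigcup_iG_i)\le q/4$. For each $x$, choose $i$ and $u(x)\in G_i$ within $\gb$ of $v(x)$, and color $x$ with the pair $(i,u(x)+v(x))$. On a monochromatic edge, the common set $u(x)+v(x)$ would have at least $q-\gb-1>\gb$ elements by Lemma~\ref{lem-horn}. So no edge is monochromatic, and $t(n+1)^\gb>2^{q^2}$. This gives $t\ge2^{q^2-O(q\log q)}$.
\end{proof}

\subsection{Interiors and Exteriors}
A Horn approximation does exist if it only has to contain the interior. Let
\[
\lambda=\lceil\log(n+1)\rceil,\qquad b=2\ga\lambda,\qquad\rho=2\ga\lambda^2 .
\]
If many sets are merged along a binary tree, Lemma~\ref{lem-term} allows an error of $\ga$ at every node. The next proof arranges that all nodes on one level make the {\em same} error.

\begin{lem}\label{lem-double}
Let $F\subseteq\{0,1\}^n$ be $\ga$-closed under $\vee$, and let $R,T\subseteq[n]$. If $R\cup A\in F$ for all $A\subseteq T$ with $|A|\le b$, then $d(R\cup T,F)\le\rho$.
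\end{lem}
\begin{proof}
We first show that every nonempty $U\subseteq T$ has a subset $U'$ with $|U'|>|U|/2$ and $d(R\cup U',F)\le\ga\lambda$. Let $K=2^{b/2}\ge(n+1)^\ga$. For a sequence $x$ over $U$, let $[x]$ be the union of $R$ and the set of entries of $x$. We construct sets $W_j$ of sequences of length $b2^j$, and sets $E_j\subseteq[n]$, such that
\[
|W_j|\ge K\,(|U|^b/K)^{2^j},\qquad|E_j|\le\ga j,
\]
and such that, for each $x\in W_j$, the set $[x]$ agrees outside $E_j$ with some $A_x\in F$.

Start with $W_0=U^b$ and $E_0=\emptyset$. For each pair $x,x'\in W_j$, choose a set $E$ of size at most $\ga$ with $(A_x\cup A_{x'})+E\in F$. Some $E$ is chosen for at least $|W_j|^2/K$ pairs. Let $W_{j+1}$ consist of the concatenations of these pairs, and let $E_{j+1}=E_j\cup E$.

For $j=\lambda$, the length $\ell=b2^\lambda$ exceeds $2|U|$, and therefore
\[
|W_\lambda|\ \ge\ |U|^\ell2^{-\ell/2}\ >\ 2^{|U|}(|U|/2)^\ell .
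\]
The right side bounds the number of sequences with at most $|U|/2$ distinct entries. So some $x\in W_\lambda$ has more, and its entries form the required $U'$.

We may assume $T\ne\emptyset$. Applying the above repeatedly to the uncovered part of $T$, we write $R\cup T$ as a union of at most $\lambda$ sets, each within $\ga\lambda$ of $F$. Hence $d(R\cup T,F)\le\ga\lambda^2+\ga\lambda\le\rho$.
\end{proof}

\begin{thm}\label{th-sand}
If $M$ is $\ga$-closed under $\wedge$, then there is a possibly empty Horn theory $G$ with $\sigma_{-b}(M)\subseteq G\subseteq\sigma_\rho(M)$.
\end{thm}
\begin{proof}
Let $G$ consist of all subsets of members of $\sigma_{-b}(M)$. It is closed under $\wedge$. For $u\subseteq v\in\sigma_{-b}(M)$, apply Lemma~\ref{lem-double} to the complements of the models of $M$, with $R=[n]\setminus v$ and $T=v\setminus u$. It gives $d(u,M)\le\rho$.
\end{proof}

\begin{exmp}\rm
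The two radii cannot both be independent of $n$. Let $|X|=\ell2^\ell$. For $B\subseteq[\ell]$, let $t(B)$ be the largest $t\ge0$ with $[t]\subseteq B$. The family
\[
F=\{(A,B)\mid A\subseteq X,\ B\subseteq[\ell],\ |A|\le\ell2^{t(B)}\}
\]
is $1$-closed under $\vee$, since adding the first missing element to $B$ at least doubles the bound on $|A|$. Its $(\ell-1)$-interior contains every $(\{x\},\emptyset)$, but their union $(X,\emptyset)$ is at distance at least $\ell$ from $F$. After complementing all coordinates, no Horn theory lies between the interior and the exterior of radius $\ell-1=\Theta(\log n)$.
\end{exmp}

\section{Approximation by Krom Theories}\label{sec-krom}
\subsection{Lower Bounds}
The following construction also handles the classes $\mathrm{IMP}_k$ and $\mathrm{NEG}_k$. It uses the truncation and sunflower steps of Razborov's method of approximations \cite{Raz}, with parameters for which each step changes only a constant number of coordinates.

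\begin{thm}\label{th-krom}
For every $k\ge2$ and $0<\varepsilon<1$, there is an $\ga$ such that, for all large even $n$, some $M\subseteq\{0,1\}^n$ has the following properties.
\begin{description}
\item[{\rm(i)}] $M$ is $\ga$-closed under $\wedge$, $\vee$ and $\maj$.
\item[{\rm(ii)}] For some $N\subseteq[n]$, the theory $\{u+N\mid u\in M\}$ is closed under taking subsets.
\item[{\rm(iii)}] If every prime implicate of $G$ is positive, negative, or of length at most $k$, then $d_H(M,G)\ge n^{1-\varepsilon}$.
\end{description}
\end{thm}
\begin{proof}
Split $[n]$ into halves $P$ and $N$. Let $p=n^{-\varepsilon/(2k)}$, and fix an integer $w>4k/\varepsilon$. Choose $R_1,\dots,R_n\subseteq[n]$ by including each element independently with probability $p$. With probability tending to $1$:
\begin{description}
\item[{\rm(a)}] any $w$ of the sets $R_i$ have fewer than $w$ common elements;
\item[{\rm(b)}] $|R_i|\le2pn$ for all $i$;
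\item[{\rm(c)}] every set of size at most $k$ lies in at least $p^kn/2$ of the sets $R_i$.
\end{description}
Indeed, (a) fails with probability at most $n^{2w}p^{w^2}=o(1)$, and (b) and (c) follow from Chernoff's bound. Fix such sets and put $g_i=R_i+N$. For a family $\cT$ of sets of indices, define
\[
[\cT]=\bigvee_{T\in\cT}\ \bigwedge_{i\in T}g_i ,
\]
where the empty disjunction is $\emptyset$ and the empty conjunction is $P\cup N$.

By the sunflower lemma \cite{ER}, there is an $s=s(w)\ge2$ such that any family of more than $s$ sets of size less than $w$ contains $w$ sets whose pairwise intersections all equal one set, called the core. Call $\cT$ {\em small} if it has at most $s$ members, each of size less than $w$. Let
\[
M=\{u\mid u+N\subseteq[\cT]+N\mbox{ for some small }\cT\}.
\]
The condition says that $u$ lies below $[\cT]$ on $P$ and above $[\cT]$ on $N$. Property (ii) is clear.

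For (i), let $u$ be the union or intersection of two models. Then $u+N\subseteq[\cU]+N$ for a family $\cU$ of at most $s^2$ sets. We make $\cU$ small in at most $s^2$ steps. First delete the members of size at least $w$, one at a time. A deletion shrinks $[\cU]$, and by (a) it removes fewer than $w$ elements of $P$. Then, while more than $s$ members remain, replace a sunflower by its core. This enlarges $[\cU]$. An element of $N$ that is added lies, for each of the $w$ replaced sets $T$, in some $R_i$ with $i$ in $T$ but not in the core. These $w$ indices are distinct, so (a) shows that at most $w^{w+1}$ elements of $N$ are added. Thus $[\cU]+N$ loses at most $w^{w+1}$ elements in each step, and $d(u,M)\le s^2w^{w+1}$. Since $\maj$ is a formula in $\wedge$ and $\vee$, (i) follows.

For (iii), note that $\emptyset$, $P\cup N$ and all $g_i$ belong to $M$. Also $d(P,M)\ge n/4$ for large $n$. Indeed, a model $u$ that comes from $\cT$ contains $N$ if $\emptyset\in\cT$, and otherwise $|u\cap P|\le2spn$ by (b).

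Suppose that $\gb=d_H(M,G)<n^{1-\varepsilon}$. As $G$ has models within $\gb$ of $\emptyset$ and of $P\cup N$, some set $E$ of at most $2\gb$ atoms meets all its positive and all its negative prime implicates. Choose a maximal collection of prime implicates that are falsified by the vector $P$, avoid $E$, and have pairwise disjoint sets of atoms. Let $\mu$ be their number. Each has length at most $k$. By maximality, the restriction of $P$ to the atoms outside $E$ and outside these clauses extends to a model of $G$. Hence
\[
n/4-\gb\le d(P,G)\le2\gb+k\mu,
\]
and $\mu\ge n/(8k)$ for large $n$. Now $g_i$ agrees with $P$ on $R_i$. By (c) and averaging, some $g_i$ falsifies at least $p^k\mu/2$ of the chosen clauses. They are disjoint, so $\gb\ge d(g_i,G)\ge n^{1-\varepsilon/2}/(16k)$. This is a contradiction for large $n$.
\end{proof}

\subsection{Short Clauses}
A theory closed under majority is determined by its projections onto pairs of atoms \cite{BP}. Theorem~\ref{th-krom} shows that, for $\ga$-closed theories, no fixed clause length can play this role for all constant $\ga$. Polylogarithmic length suffices. Let $b$ and $\rho=O(\ga\log^2n)$ be as in Lemma~\ref{lem-double}.

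\begin{thm}\label{th-short}
Let $M$ be $\ga$-closed under $\maj$. If $\sigma_\rho(M)\models c$ for a clause $c$, then $M$ implies a subclause of $c$ of length at most $2\rho+1$. In particular, the clauses of length at most $2\rho+1$ implied by $M$ define a theory $G$ with $M\subseteq G\subseteq\sigma_\rho(M)$.
\end{thm}
\begin{proof}
Let $F$ be the family of subsets of $c$ that are falsified by some model of $M$. It is closed under taking subsets and $\ga$-closed under $\maj$. Suppose that it contains all subsets of $c$ of size at most $2\rho+1$. Let $P$ be a largest member of $F$. Since $\sigma_\rho(M)\models c$, we can choose $N\subseteq c\setminus P$ with $|N|=\rho+1$. Put
\[
F'=\{A+N\mid A\in F,\ A\subseteq P\cup N\}.
\]
For $A,A'\subseteq P\cup N$ we have $\maj(A,A',P)+N=(A+N)\cup(A'+N)$, so $F'$ is $\ga$-closed under $\vee$. It contains every $A\subseteq P$ with $|A|\le b$, because $|A\cup N|\le2\rho+1$. By Lemma~\ref{lem-double}, $d(P,F')\le\rho$. Thus $P\cup N$ is within $\rho$ of a member of $F$. This member is larger than $P$, a contradiction.

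For the last statement, apply the first to the clause falsified only by a given $u\notin\sigma_\rho(M)$.
\end{proof}

Thus a list of $n^{O(\ga\log^2n)}$ clauses supports safe deduction by subsumption alone. Accept a query if it contains a listed clause. Every accepted query follows from $M$, and every query that follows from the $\rho$-exterior is accepted.

\section{Approximation by Affine Theories}\label{sec-aff}
\subsection{General Equations}
We use the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite[Theorem 1.2]{GGMT}: {\em if a nonempty $A\subseteq\F_2^n$ satisfies $|A+A|\le K|A|$, then $A$ is covered by at most $2K^{12}$ cosets of a subspace of size at most $|A|$.} This subspace need not be near $A$, so we first shrink it and then enlarge it. A statement similar to the first step is sketched in \cite[Remark 2.4]{GGMT}.

\begin{thm}\label{th-aff}
$D_{\{x+y+z\}}(\ga,n)=O(\ga^2\log n)$.
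\end{thm}
\begin{proof}
Let $M$ be $\ga$-closed. After a translation, $0\in M$. Then a sum of $j$ models is within $j\ga$ of $M$, and $M+M\subseteq\sigma_\ga(M)$. So $|M+M|\le K|M|$ for $K=(n+1)^\ga$. Let $L=O(\ga\log n)$ be the least integer with $2^L>2K^{13}$.

By the cited theorem, some $M'\subseteq M$ with $|M'|\ge|M|/(2K^{12})$ lies in a coset of a subspace of size at most $|M|$. Choose $a\in M'$, put $B=M'+a$, and let $H$ be the span of $B$. Then $0\in B$ and $|H|\le|M|<2^L|B|$.

Every element of $H$ is a sum of fewer than $3L$ elements of $B$. Otherwise, choose $L$ disjoint triples of terms in a shortest representation of some element. By minimality, the sum over a nonempty union of these triples is not in $B+B$. So the $2^L$ translates of $B$ by the sums over unions of triples are disjoint subsets of $H$, which is impossible.

Next, $M$ meets fewer than $2^L$ cosets of $H$. Indeed, each such coset contains at least $|B|$ elements of $M+B$, and $|M+B|\le|M+M|\le2K^{13}|B|$.

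Let $V_0=H$. As long as some $a_j\in M$ has $d(a_j,V_{j-1})>2L\ga$, let $V_j$ be the span of $V_{j-1}$ and $a_j$. Suppose that this runs for $L$ steps. For $I\subseteq[L]$, choose $t_I\in M$ within $L\ga$ of $s_I=\sum_{j\in I}a_j$. If $j$ is the largest index on which $I$ and $I'$ differ, then $s_I+s_{I'}\in a_j+V_{j-1}$, so its distance from $H$ exceeds $2L\ga$. Thus $t_I+t_{I'}\notin H$, and $M$ meets $2^L$ cosets of $H$, a contradiction.

The final subspace $V$ satisfies $M\subseteq\sigma_{2L\ga}(V)$. Each element of $V$ is a sum of at most $7L$ models. Hence $d_H(M,V)\le7L\ga$.
\end{proof}

For the lower bound, we embed into the cube the evaluation map that Aaronson \cite{Aar} used against a strong form of the Freiman--Ruzsa conjecture, first refuted by Farah \cite{Far2}.

\begin{thm}\label{th-afflow}
$D_{\{x+y+z\}}(1,n)=\Omega(\log n)$.
\end{thm}
\begin{proof}
Let $V=\F_2^m$, and let $e_x$, $x\in V$, be the unit vectors of $\F_2^V$. Let $\partial:\F_2^{V^3}\to\F_2^V$ be the linear map that sends the unit vector of $(x,y,z)$ to $e_x+e_y+e_z+e_{x+y+z}$. Let $g:V\to\F_2^V$ be the affine map with $g(x)=e_x$ for $x=0$ and for the $m$ basis vectors. The map $x\mapsto e_x$ is affine modulo the image of $\partial$, so $e_x+g(x)$ lies in that image for every $x$. Let $r(x)$ be the concatenation of $m$ copies of $x$, and put
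\[
M=\{(r(x),u)\mid x\in V,\ \partial u=e_x+g(x)\}.
\]
Here $n=m^2+8^m$. The sum of three models belonging to $x,y,z$ becomes a model when coordinate $(x,y,z)$ is flipped. So $M$ is $1$-closed.

Let $G$ be affine with $\gb=d_H(M,G)<m/4$. Each $(w,u)\in G$ is within $\gb$ of a model $(r(x),u')$. Distinct words $r(x)$ are more than $4\gb$ apart. Hence $x$ is unique, and the map $(w,u)\mapsto x$ is onto $V$ and preserves ternary sums. Therefore
\[
h(w,u)=\partial u+g(x)=e_x+\partial(u+u')
\]
is an affine map on $G$ whose values have weight at most $4\gb+1$. The linear map $e_y\mapsto y$ vanishes on the image of $\partial$, so it sends $h(w,u)$ to $x$. Thus $h(G)$ has dimension at least $m$, and at least $m$ coordinates of $h$ are nonconstant. Each of them equals $1$ on half of $G$, which gives $4\gb+1\ge m/2$.
\end{proof}

\subsection{Equations in Two Variables}
For 2-affine theories the logarithm disappears. A {\em ring} is a family of sets that contains $\emptyset$ and is closed under $+$ and intersection, which we write as a product here. It consists of all unions of some disjoint nonempty sets, called its {\em blocks}.

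Let $F\subseteq\{0,1\}^n$ contain $\emptyset$ and be $\ga$-closed under $x+y$ and $xy$. (The definition and Lemma~\ref{lem-term} do not need idempotence.) We alternately extend a ring near $F$ and reduce its error. Kitaev \cite{Kit} follows a similar plan for approximate $C^*$-algebras in the operator norm.

The error reduction uses the linearity test and self-correction of \cite{BLR}, in the following form \cite{BCHKS}. If a function $\varphi$ from a finite $\F_2$-space to $\F_2$ violates $\varphi(X)+\varphi(Y)=\varphi(X+Y)$ with probability $r$, then it differs from some linear function on at most an $r$ fraction of the points.

\begin{lem}\label{lem-correct}
There is an absolute constant $C$ with the following property. Every ring $G\subseteq\sigma_\gamma(F)$ can be turned into a ring $G'\subseteq\sigma_{\gamma/8+C\ga}(F)$ by moving at most $C\gamma$ coordinates into, out of, or between blocks.
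\end{lem}
\begin{proof}
Choose $\varphi:G\to F$ with $d(\varphi(X),X)\le\gamma$, and let $\varphi_i$ be its $i$th coordinate. For uniform $X\in G$, put $e_i=\Pr[\varphi_i(X)\ne X_i]$, so that $\sum_ie_i\le\gamma$. A {\em test} draws independent uniform $X,Y,Z\in G$ and rejects the coordinate $i$ unless
\[
\varphi_i(X)+\varphi_i(Y)=\varphi_i(X+Y),\qquad
\varphi_i(X)\varphi_i(Y)=\varphi_i(Z)+\varphi_i(XY+Z).
\]
Each of the five arguments is uniform, so the rejection probability $r_i$ is at most $5e_i$.

Suppose that $r_i\le1/24$, and let $\chi_i$ be a linear function that differs from $\varphi_i$ on at most an $r_i$ fraction of $G$. The bilinear form $\chi_i(X)\chi_i(Y)+\chi_i(XY)$ is nonzero with probability at most $5r_i<1/4$, so it vanishes identically. Hence $\chi_i$ is either zero or the indicator that $X$ contains one particular block.

Call $i$ {\em good} if $e_i\le1/240$. Then $r_i\le1/48$, and $\chi_i(X)=X_i$ because distinct linear functions differ on half of $G$. At most $240\gamma$ coordinates are not good. Take $3840$ disjoint open intervals of equal constant length $2\delta$ in $(1/48,1/24)$. One of them, with center $\vartheta$, contains $r_i$ for at most $\gamma/16$ coordinates, which we call {\em borderline}. Define $\psi_i=\chi_i$ if $r_i\le\vartheta$, and $\psi_i=0$ otherwise. Then $G'=\psi(G)$ is a ring, obtained from $G$ by moving only coordinates that are not good.

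Fix $X\in G$ and a large odd constant $s$. Run $s$ independent tests, shared by all coordinates, and draw independent uniform $R_1,\dots,R_s\in G$. Put $w_i=0$ if more than $\vartheta s$ tests reject $i$. Otherwise, let $w_i$ be the majority of the values $\varphi_i(X+R_j)+\varphi_i(R_j)$. The vector $w$ results from applying one Boolean operation to $7s$ members of $F$. This operation sends the zero input to $0$, so it is a formula of constant size in sum and product. Thus $d(w,F)=O(\ga)$.

If $i$ is not borderline, Chebyshev's inequality shows that the comparison with $\vartheta$ is wrong with probability at most $r_i/(s\delta^2)$. If moreover $r_i\le\vartheta$, each vote differs from $\chi_i(X)$ with probability at most $2r_i\le1/12$. By the same inequality, the majority is then wrong with probability at most $12r_i/s$. The expected value of $d(w,\psi(X))$ is therefore at most
\[
\gamma/16+5\gamma(\delta^{-2}+12)/s\ \le\ \gamma/8
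\]
for large $s$. Hence $d(\psi(X),F)\le\gamma/8+O(\ga)$.
\end{proof}

\begin{thm}\label{th-ring}
If $F$ contains $\emptyset$ and is $\ga$-closed under $x+y$ and $xy$, then $F$ is within distance $O(\ga\log(\ga+1))$ of a ring.
\end{thm}
\begin{proof}
Let $\gamma=(2C+1)\ga$. For an integer $J\ge0$ to be chosen, put
\[
g(a)=\sum_{j=0}^J\min\{a,2^j\},\qquad\Psi(G)=\sum_{K\text{ a block of }G}g(|K|).
\]
Among the rings contained in $\sigma_\gamma(F)$, which include $\{\emptyset\}$, choose $G$ that maximizes $\Psi$. We bound $d(A,G)$ for $A\in F$.

The ring $G_1$ generated by $G$ and $A$ consists of the sets $X+AY$ and $X+AY+A$ with $X,Y\in G$. So $G_1\subseteq\sigma_{2\gamma+3\ga}(F)$. Its blocks are obtained by splitting each block of $G$ along $A$, and adding the part $A_0$ of $A$ outside all blocks. We have
\[
d(A,G)=|A_0|+\sum_K\min\{|K\cap A|,|K\setminus A|\}.
\]
For $1\le a\le a'$, we have $g(a)+g(a')-g(a+a')\ge\min\{a,2^J\}/2$. Indeed, every $j$ contributes a nonnegative amount, and the largest $j\le J$ with $2^j\le a$ contributes $2^j$. Also $g(|A_0|)\ge\min\{|A_0|,2^J\}$. Therefore
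\[
\Psi(G_1)\ge\Psi(G)+\min\{d(A,G),2^J\}/2 .
\]
Lemma~\ref{lem-correct} turns $G_1$ into a ring contained in $\sigma_\gamma(F)$ by moving at most $C'\ga$ coordinates, for an absolute constant $C'$. Each move lowers $\Psi$ by at most $J+1$. By the choice of $G$,
\[
\min\{d(A,G),2^J\}\le2C'\ga(J+1).
\]
Take the least $J$ with $2^J>2C'\ga(J+1)$. Then $J=O(\log(\ga+1))$, and $d(A,G)=O(\ga\log(\ga+1))$.
\end{proof}

\begin{cor}\label{cor-two}
If $M$ is $\ga$-closed under $x+y+z$ and $\maj$, then it is within $O(\ga\log(\ga+1))$ of a 2-affine theory. If it is also $\ga$-closed under $\wedge$, then the same holds with an equality theory.
\end{cor}
\begin{proof}
Let $o$ be a model of minimum size. Both ternary operations commute with translations. So $F=M+o$ contains $\emptyset$ and is $\ga$-closed under $x+y$ and $xy=\maj(x,y,\emptyset)$. If $G$ is the ring from Theorem~\ref{th-ring}, then $G+o$ is the required 2-affine theory.

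If $M$ is $\ga$-closed under $\wedge$, then the minimality of $o$ gives
\begin{equation}\label{eq-o}
|o\setminus v|\le\ga\quad\mbox{for all }v\in M .
\end{equation}
So each $X\in G$ meets $o$ in $O(\ga\log(\ga+1))$ elements, and we may use the equality theory $\{X\cup o\mid X\in G\}$ instead.
\end{proof}

\section{Classification of the Classes of Theories}\label{sec-class}
\subsection{Essentially Negative Theories}
One class and its dual remain, and they have a growth rate of their own.

\begin{thm}\label{th-neg}
$D_{\{\tau\}}(1,n)=\Omega(\sqrt n)$ and $D_{\{\tau\}}(\ga,n)=O(\sqrt{n\ga\log(\ga+1)})$.
\end{thm}
\begin{proof}
In terms of sets, $\tau(x,y,z)=x\setminus(z\setminus y)$ and $\tau(x,y,x)=x\cap y$.

For the lower bound, let $n=q^2$ with $q$ a power of $2$. Let $M$ consist of $\emptyset$ and the $q^2+q$ lines of the affine plane over $\F_q$. Distinct models share at most one point, so $M$ is $1$-closed under $\tau$. Suppose that $G$ is closed, $\gb=d_H(M,G)$, and $3\gb+1<q$. The least model $o$ of $G$ has size at most $\gb$. For each line $\ell$, choose $a_\ell$ minimal under inclusion among the models of $G$ within $\gb$ of $\ell$.

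For $\ell'\ne\ell$, the model $\tau(a_\ell,o,a_{\ell'})\subseteq a_\ell$ is within $2\gb+1$ of $\ell$. It is also within $\gb$ of some member of $M$. This member is $\ell$, since distinct members are at least $q$ apart. By minimality, $\tau(a_\ell,o,a_{\ell'})=a_\ell$, i.e., $a_\ell\cap a_{\ell'}\subseteq o$. So the sets $a_\ell\setminus o$ are pairwise disjoint. They are nonempty and there are more than $n$ of them, a contradiction.

For the upper bound, let $M$ be $\ga$-closed under $\tau$, and let $o$ now be a model of $M$ of minimum size. By (\ref{eq-o}), it suffices to approximate $F=\{v\setminus o\mid v\in M\}$ on the atoms outside $o$, and then add $o$ to all models. The theory $F$ contains $\emptyset$ and is $\ga$-closed under $\tau$.

For $A\in F$, let $F_A=\{X\cap A\mid X\in F\}\subseteq\sigma_\ga(F)$. It contains $\emptyset$ and $A$, and is $\ga$-closed under intersection and under complement in $A$. By Theorem~\ref{th-ring}, it is near a ring on $A$. The blocks of this ring cover nearly all of $A$, and we make the rest one more block. This gives a Boolean algebra $\cB_A$ on $A$ with $d_H(F_A,\cB_A)\le\theta$, where $\ga\le\theta=O(\ga\log(\ga+1))$. We may assume $\theta\le n$, since no distance exceeds $n$.

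Let $h=\sqrt{n\theta}$. Choose $A_1,A_2,\dots,A_t\in F$ for as long as the new part $L_i=A_i\setminus\bigcup_{j<i}A_j$ can have more than $h$ elements. Then $t\theta\le n\theta/h=h$. The sets
\begin{equation}\label{eq-Y}
Y=\bigcup_{i=1}^t(Y_i\cap L_i),\qquad Y_i\in\cB_{A_i},
\end{equation}
form a ring, and each $X\in F$ is within $h+t\theta\le2h$ of one of them, say $X^*$. Let $G$ consist of the sets (\ref{eq-Y}) that are contained in some $X^*$. Then $G$ is closed under $\tau$, and $F\subseteq\sigma_{2h}(G)$.

Conversely, let $Y\subseteq X^*$ be as in (\ref{eq-Y}), so that $|Y\setminus X|\le2h$. Inside $X$, the set $Y\cap X$ is a Boolean combination of the $2t$ sets $A_i\cap X$ and $Y_i\cap X$. Each $A_i$ and $Y_i$ is within $2\theta$ of $F$, so each of these $2t$ sets is within $3\theta$ of $\cB_X$. Since $\cB_X$ is exactly closed, $Y\cap X$ is within $6t\theta$ of $\cB_X$. Hence $d(Y,F)\le2h+6t\theta+2\theta\le10h$.
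\end{proof}

\subsection{The Four Cases}
\begin{thm}\label{th-main}
Let $\Phi$ be a finite set of idempotent Boolean operations, and let $\mathcal C$ be the class of theories closed under $\Phi$. There is an $\ga_0$ for which the following holds, where $\ga_0$ and the implied constants depend only on $\Phi$.
\begin{description}
\item[{\rm(i)}] If $\mathcal C$ is the class of all theories, of 2-affine theories or of equality theories, then $D_\Phi(\ga,n)=O(\ga\log(\ga+1))$.
\item[{\rm(ii)}] If $\mathcal C$ is the class of affine theories, then $D_\Phi(\ga,n)=O(\ga^2\log n)$ and $D_\Phi(\ga_0,n)=\Omega(\log n)$.
\item[{\rm(iii)}] If $\mathcal C$ is the class of essentially negative or of essentially positive theories, then $D_\Phi(\ga,n)=O(\sqrt{n\ga\log(\ga+1)})$ and $D_\Phi(\ga_0,n)=\Omega(\sqrt n)$.
\item[{\rm(iv)}] Otherwise, for every $\varepsilon>0$ there is an $\ga$ such that $D_\Phi(\ga,n)\ge n^{1-\varepsilon}$ for all large $n$. For Horn and dual Horn theories, $D_\Phi(\ga_0,n)=\Omega(n)$.
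\end{description}
\end{thm}
\begin{proof}
By duality and Lemma~\ref{lem-term}, it suffices to consider the classes and operations listed in Section~\ref{sec-pre}. For the class of all theories the distance is $0$, and Corollary~\ref{cor-two} gives the rest of (i). Theorems~\ref{th-aff} and~\ref{th-afflow} give (ii), Theorem~\ref{th-neg} gives (iii), and Theorem~\ref{th-horn} gives the Horn case of (iv).

For Krom theories and $\mathrm{IMP}_k$, the operations in $\Phi$ are formulas in $\wedge$ and $\vee$. The defining clause forms are closed under resolution, so every prime implicate is negative or has length at most $2$. Hence Theorem~\ref{th-krom} applies, with length bound $2$.

For $\mathrm{NEG}_k$, the same reasoning shows that every prime implicate has length at most $k$. This property is invariant under translation. Take $M$ and $N$ from Theorem~\ref{th-krom}. The theory $M+N$ is closed under taking subsets, and hence under $\tau$. It is $\ga$-closed under $\maj$, which commutes with translation. So it is $O(\ga)$-closed under $\Phi$ and at distance at least $n^{1-\varepsilon}$ from every theory in $\mathcal C$.

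In the last two cases, odd $n$ follows by monotonicity in $n$, starting from a smaller $\varepsilon$.
\end{proof}

\end{document}
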